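\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{On the Minimum Age of Information for Multicast of Long Updates over Symmetric Channels: Hard Deadlines versus Coding Across Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server multicasts independent $k$-nat status updates to $N$ devices over independent copies of a symmetric discrete memoryless channel with capacity $C$ and dispersion $V>0$. We characterize the minimum average age of information (AoI) over all causal codes with common randomness, as $k\to\infty$ and uniformly in $N$. If the server observes all channel outputs, the minimum is
\[
\frac{3k}{2C}+\frac12\sqrt{\frac{Vk}{C^3}\ln\min\{N,k\}}+O\big(\sqrt{k\ln\ln k}\big).
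\]
If the server receives only acknowledgements, or drops each update when it starts the next, then $N$ must be replaced by $N^2$. In these two cases we determine the minimum to within $o(\sqrt k)$. For $N=k^\alpha$ with fixed $\alpha>0$, it follows that: 1) a hard deadline without feedback is second-order optimal among all schemes if and only if $\alpha\ge1$; and 2) for $\alpha\le1/2$, the best dropping rule has a second-order term $\sqrt2$ times the optimum. The optimum is attained by a new code with which many late devices finish the previous update simultaneously, at almost no cost to the others.
\end{abstract}

\section{Introduction}
Many Internet of Things (IoT) systems distribute one changing status to a large population of devices. The freshness of a device's copy is measured by the \emph{age of information} (AoI), which is the current time minus the time stamp of the newest update that the device holds \cite{kaul}.

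For a single receiver, much is known about when an unfinished update should be abandoned. The authors in \cite{arafa,ince} optimized preemption for general service times, and the authors in \cite{feng1} did so for rateless codes. The authors in \cite{najm} studied an erasure channel without feedback and bounded the optimal age by means of block codes.

Multicast adds a conflict between the devices. Those that have decoded want a new update, while the others want more of the old one. The authors in \cite{zhong} let the server move on after $K$ acknowledgements (ACKs). The authors in \cite{li}, whose work is the starting point of this paper, added a hard deadline and found that tuning it lowers the average AoI for shifted exponential service times. The authors in \cite{lin} optimized age-dependent preemption of rateless codes. The closest work is \cite{yates}, which analyzed two schemes on the erasure channel: waiting for all devices, and a fixed blocklength with optimized redundancy. It found that the latter is better for a large audience. All of these schemes drop an update when they start the next. Coding across updates was shown to be useful for two receivers in \cite{feng2,chen}. The square-root penalty of waiting for a fixed number of decoders of a single message was studied in \cite{trill}. These studies leave open how small the multicast AoI can be made by \emph{any} scheme, and hence when a hard deadline is the right design.

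In this paper, we answer this question to second order for long, independent updates and independent, identical, symmetric channels of positive dispersion. Unlike \cite{li}, we do not postulate a service time distribution, because that would presuppose that updates are served one at a time. Let $k$ be the update size, $n\approx k/C$ the nominal transmission time, and $\sigma=\Theta(\sqrt k)$ its standard deviation. Our contributions are the following.
\begin{itemize}
\item With full output feedback, we prove that the minimum average AoI is $\frac32n+\frac\sigma2\sqrt{\ln\min\{N,k\}}+O(\sqrt{k\ln\ln k})$. The error is $o(\sqrt k)$ when $N\ge k^\alpha$ for a fixed $\alpha>0$. The converse covers arbitrary nonlinear mixing of updates.
\item With ACK feedback and arbitrary coding, and also with full feedback and dropping, we prove that the minimum is $\frac32n+\frac\sigma2\min\{e_N,\sqrt{\ln k}\}+o(\sqrt k)$. Here $e_N\sim\sqrt{2\ln N}$ is the expected maximum of $N$ independent standard normal variables. The better of a hard deadline and waiting for all devices attains this value.
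\item We construct the code that attains the first bound. It uses feedback to select a part of the new update on which all late devices happen to have had good reception, and encodes the old update jointly with that part. Up to logarithmic factors, it serves $N$ devices as well as waiting for all serves $\sqrt N$.
\end{itemize}

Several of our tools are known. Threshold decoding and change of measure are used as in \cite{ppv10,ppv11}, and concentration of a code's output likelihood appears in \cite{pv}. One entropy inequality is in the spirit of dependence balance \cite{hw}. The selection rule exploits the same square-root effect as random access codes \cite{rac}.

Section~\ref{model} defines the model. Section~\ref{analysis} derives the upper and lower bounds and combines them in Theorems~\ref{full} and~\ref{ack}. Section~\ref{disc} compares the schemes, and Section~\ref{con} concludes.

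\section{System Model}\label{model}
Slot $t$ is the time interval $(t-1,t]$. At each integer time $s\ge0$, an update $W_s$ with stamp $s$ is available to the server. The updates are independent and uniform on a set of size $e^k$. In slot $t$ the server sends a symbol $X_t$ from an alphabet $\mathcal X$ of size $q$. Device $i\in\{1,\dots,N\}$ observes a symbol $Y_{i,t}$ from a finite alphabet. It is a fixed function of $X_t$ and a noise variable $\nu_{i,t}$, where the noise variables are independent and identically distributed (i.i.d.).

Let $P(y|x)$ be the transition law, with unreachable outputs removed, and put
\[
Q(y)=\frac1q\sum_xP(y|x),\qquad \imath(x,y)=\ln\frac{P(y|x)}{Q(y)}\le\ln q .
\]
We assume that the channel is \emph{symmetric}, by which we mean that its rows are distinct and that the law of $\imath(x,Y)$, for $Y\sim P(\cdot|x)$, does not depend on $x$. The mean of this law is the capacity $C$, and we assume that its variance $V$ is positive. Examples are all nondegenerate binary symmetric and $q$-ary erasure channels. We write
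\[
n=\lceil k/C\rceil,\qquad \sigma=\sqrt{nV}/C,\qquad L=\ln k,\qquad\theta=\sigma L^2 .
\]

All parties share a random variable $U$, independent of the updates and the noise. The input $X_t$ is any function of $U$, $W_0,\dots,W_{t-1}$, and the feedback received by time $t-1$. At each integer time $d$, a device may output one pair $(s,w)$ with $s<d$, as a function of $U$ and its own observations. The output is a \emph{delivery} if $w=W_s$. Let $u_i(t)$ be the largest stamp delivered to device $i$ by time $t$, or $0$ if there is none. With $\Delta_i(t)=t-u_i(t)$, the average AoI is
\[
\bar\Delta=\limsup_{\mathcal T\to\infty}\frac1{N\mathcal T}\sum_{i=1}^N\int_0^{\mathcal T}\E[\Delta_i(t)]\,dt .
\]
Wrong outputs are not penalized, which only strengthens the lower bounds. In our schemes, the probability of a wrong output per device and update decays faster than any power of $k$.

We consider the infimum of $\bar\Delta$ over three classes of schemes.
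\begin{itemize}
\item \emph{Full feedback} ($\Delta^*_{\rm full}$): the server learns every $Y_{i,t}$ at time $t$.
\item \emph{ACK feedback} ($\Delta^*_{\rm ack}$): at each integer time, each device may send an ACK, decided from $U$ and its observations. A device sends at most $L$ ACKs in any $n$ consecutive slots, and there is no other feedback.
\item \emph{Dropping} ($\Delta^*_{\rm drop}$): there is full feedback, and at each time $s$ the server decides whether to mark stamp $s$. A delivery at time $d$ counts only if its stamp is the last one marked strictly before $d$. This class contains the termination rules of \cite{zhong,li,lin,yates}.
\end{itemize}
Each infimum is nondecreasing in $N$. Indeed, a smaller population can use $U$ to take uniformly random roles in a scheme for a larger one, while the server simulates the missing devices.

\section{Analysis of Average AoI}\label{analysis}
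The channel is fixed and $k$ is large. All asymptotic estimates are uniform in $N$ and in the scheme. An event is \emph{negligible} if its probability is $O(k^{-A})$ for every $A$. A union of polynomially many of the negligible events below is again negligible.

\subsection{Information Accumulated by a Device}
Let $\F_t$ be generated by $U$, $W_0,\dots,W_{t-1}$, and the noise up to time $t$. For integers $t\le t'$, define the accumulated information and the \emph{lag} by
\[
Z_i(t,t')=\sum_{t<r\le t'}\imath(X_r,Y_{i,r}),\qquad \xi_i(t,t')=t'-t-Z_i(t,t')/C .
\]
By symmetry, the summands are bounded and i.i.d. over slots and devices under every scheme, and those after time $t$ are independent of $\F_t$.

We use two standard results. First, a function of $J$ independent variables that changes by at most $c$ when one variable changes exceeds its mean by $x$ with probability at most $e^{-2x^2/(Jc^2)}$ \cite{mcd}. In particular, outside a negligible event,
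\begin{equation}\label{typ}
|\xi_i(t,t')|\le L\sqrt{t'-t}.
\end{equation}
Second, by \cite{kmt} there are independent standard normal variables $\gamma_i$ and positive constants $c_1,c_2,c_3$ such that
\begin{equation}\label{kmt}
\Prob\big(|\xi_i(0,n)-\sigma\gamma_i|>c_1\ln n+x\big)\le c_2e^{-c_3x},\qquad x\ge0 .
\end{equation}
Let $\gamma_{(r)}$ be the $r$-th largest of $\gamma_1,\dots,\gamma_N$, and let $e_N=\E[\gamma_{(1)}]$. For $N\le k$, the $r$-th largest of the lags $\xi_i(0,n)$ then has mean $\sigma\E[\gamma_{(r)}]+O(L^2)$.

All our codewords have independent uniform symbols drawn from $U$. The \emph{score} of a word at a device is the sum of $\imath$ between its symbols and the corresponding observations. For every $y$,
\begin{equation}\label{one}
\frac1q\sum_xe^{\imath(x,y)}=1 .
\end{equation}
Hence $e^{\rm score}$ has mean one for a codeword independent of the observations.

\subsection{Hard Deadline and Waiting for All Devices}
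We first carry the two schemes of \cite{yates} over to symmetric channels. Both belong to all three classes.

\begin{prop}\label{basic}
(a) For every $N$, a hard deadline $T_{\rm D}=\lceil n+\sigma\sqrt L\rceil$ without feedback achieves $\bar\Delta\le\frac32n+\frac\sigma2\sqrt L+o(\sigma)$.

(b) For $N\le k$, waiting for all $N$ ACKs achieves $\bar\Delta\le\frac32n+\frac\sigma2e_N+o(\sigma)$.
\end{prop}
\begin{proof}See Appendix A.\end{proof}

\subsection{Coding Across Updates}
Let $L^{40}\le N\le k/L^{40}$. We write each update as a word in $\mathcal X^\kappa$, where $\kappa=\lceil k/\ln q\rceil$, and set
\begin{gather*}
\Gamma=\kappa\ln q+L^2,\quad G=\lceil\sigma/L\rceil,\quad \ell=\lceil\sqrt N\rceil,\quad m=G\ell,\quad\lambda=2L^2\sqrt m,\quad m_2=\lceil2G/C\rceil,\\
\omega=m_2\ln q+2\lambda,\qquad z=\sqrt{\ln N+20\ln L},\qquad T_{\rm P}=\lceil(\Gamma+\omega)/C+\sigma z\rceil .
\end{gather*}
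Then $m=O(n/L^{21})$, $\omega=O(\sigma/L)$, and $T_{\rm P}=n+\sigma z+o(\sigma)$.

The server takes a fresh update $B$ every $T_{\rm P}$ slots. Let $A$ be the previous update, and let $D_i\ge0$ be the \emph{deficit} of device $i$ on $A$, defined below. A period has four phases, each with its own codebook if it is coded.
\begin{enumerate}
\item The first $m$ symbols of $B$ are sent uncoded, in $G$ groups of $\ell$. Let $\zeta_{i,g}$ be the score of group $g$ at device $i$, minus $C\ell$. Using independent coins, the server selects group $g$ with probability
\begin{equation}\label{select}
\frac12+\frac1{mV}\sum_{i=1}^ND_i\zeta_{i,g},
\end{equation}
clipped to $[0,1]$. Let $S$ be the set of positions in the selected groups.
\item A codeword indexed by $S$ is sent for $m_2$ slots.
\item A codeword indexed by $(A,B_S)$ is sent for $\lceil(|S|(\ln q-C)+\lambda)/C\rceil$ slots.
\item A codeword indexed by $B$ is sent until the period ends.
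\end{enumerate}

Fix a device and a candidate $w\in\mathcal X^\kappa$ for $B$. Let $f_1(w)$ and $f_S(w_S)$ be its scores on the unselected and selected positions of phase 1. Let $f_3(A,w_S)$ and $f_4(w)$ be the current scores of its codewords in phases 3 and 4. During phase 4, the device outputs the first candidate whose metric
\begin{equation}\label{metric}
M_i(w)=f_1(w)+f_4(w)+\min\{f_S(w_S)+f_3(A,w_S),\ |S|\ln q\}
\end{equation}
reaches $\Gamma$. Its next deficit is $(\Gamma-M_i(B))^+$ at the end of the period, which the server can compute.

A device that has not yet decoded $A$ does so at the end of phase 3. Let $M_i^-$ be its final metric from the previous period. It outputs a word $w$ for which some $u\in\mathcal X^S$ satisfies
\begin{equation}\label{rescue}
M_i^-(w)+f_S(u)+f_3(w,u)\ge\Gamma+|S|\ln q .
\end{equation}
The scheme restarts every $n$ periods, with a known dummy $A$ and zero deficits.

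The purpose of \eqref{select} is to give every device $i$ about $D_i$ nats more information on $B_S$ than average. Phase 3 is just long enough for an average device to finish $B_S$. A late device therefore has just enough to spare for $A$.

\begin{prop}\label{code}
For $L^{40}\le N\le k/L^{40}$, this full-feedback scheme achieves $\bar\Delta\le\frac32n+\frac\sigma2\sqrt{\ln N+20\ln L}+o(\sigma)$.
\end{prop}
\begin{proof}See Appendix B.\end{proof}

\subsection{A Constraint on Pairs of Devices}
We next show that the lag of one device on an update delays the other devices on the next update, unless feedback is used heavily. A \emph{window} is an interval $[a,a+10n]$ with integer $a$. Fix $b\ge L^3$ and put $\varepsilon(x)=L^2(b+\sqrt{bx^+})$.

Suppose that stamp $s$ is delivered to device $j$ at time $d$, and that stamp $s'>s$ is delivered to device $i\ne j$ at time $d'$, with all four times in the window. With $d''=\max\{d,d'\}$, consider the inequality
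\begin{equation}\label{pair}
d''-s\ \ge\ 2n+\xi_j(s,s')+\xi_i(s',d'')-\varepsilon(d-s').
\end{equation}
Two devices \emph{conflict} in the window if some such deliveries violate \eqref{pair}, for either assignment of the roles $i$ and $j$.

\begin{prop}\label{open}
Condition on $\F_a$. Suppose that each input $X_t$ in the window is a function of $W_a,\dots,W_{t-1}$ and of a random variable independent of the updates and of the noise of two given devices. Then these devices conflict with probability at most $e^{-b/2}$.
\end{prop}
\begin{proof}See Appendix C.\end{proof}

Let $\mathbf X$ be the input sequence in the window, and let $\mu$ be its conditional law given $\F_a$ and the whole update sequence $W$.

\begin{prop}\label{transfer}
Let $N\le k$. The following hold outside a negligible event.

(a) With ACK feedback, no two devices conflict in the window.

(b) With full feedback and any fixed $\beta\ge b$, either $\mu(\mathbf X)<e^{-\beta}$, or some set of at most $20\beta/b$ devices meets every conflicting pair.
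\end{prop}
\begin{proof}See Appendix D.\end{proof}

A scheme with nearly minimal AoI operates close to capacity for most devices. We show that this leaves little entropy in $\mu$, so that few devices can escape \eqref{pair}. This yields the converse.

\begin{prop}\label{lower}
In each of the following cases, $\bar\Delta\ge\frac32n+\frac\sigma2\E[\gamma_{(r)}]-O(\sigma/L)$.

(a) $r=1$ and $N\le\sqrt k/L^{14}$, and the scheme uses ACK feedback, or uses dropping, or has $N=1$.

(b) $r=\lceil L^{15}\sqrt N\rceil$ and $L^{40}\le N\le k/L^{40}$, and the scheme uses full feedback.
\end{prop}
\begin{proof}See Appendix E.\end{proof}

\subsection{Minimum Average AoI}
\begin{thm}\label{full}
For every symmetric channel with $V>0$, there is a constant $c$ such that, as $k\to\infty$ and uniformly in $N\ge1$,
\[
\sqrt{(\Lambda-c\ln\ln k)^+}-o(1)\ \le\ \frac{\Delta^*_{\rm full}-\frac32n}{\sigma/2}\ \le\ \sqrt{\Lambda+c\ln\ln k}+o(1),
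\qquad\Lambda=\ln\min\{N,k\}.
\]
\end{thm}
\begin{proof}
First let $L^{40}\le N\le k/L^{40}$. The upper bound is Proposition~\ref{code}. Take $r$ from Proposition~\ref{lower}(b), and choose $x$ with $\Prob(\gamma_1>x)=2r/N$. Then $x^2=\ln N-O(\ln L)$. The number of $\gamma_i$ above $x$ is binomial with mean $2r$, and is below $r$ with probability at most $e^{-r/4}$. Thus $\E[\gamma_{(r)}]\ge x-o(1)$, which gives the lower bound.

For larger $N$, the lower bound follows by monotonicity and the upper bound from Proposition~\ref{basic}(a). For smaller $N$, monotonicity gives the upper bound from $N=\lceil L^{40}\rceil$, and the lower bound from Proposition~\ref{lower}(a) with $N=1$.
\end{proof}

\begin{thm}\label{ack}
For every symmetric channel with $V>0$, as $k\to\infty$ and uniformly in $N\ge1$, both $\Delta^*_{\rm ack}$ and $\Delta^*_{\rm drop}$ equal
\[
\frac32n+\frac\sigma2\min\{e_N,\sqrt{\ln k}\}+o(\sqrt k).
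\]
\end{thm}
\begin{proof}
We use the classical estimate $e_N=\sqrt{2\ln N}-o(1)$ as $N\to\infty$. The upper bound follows from Proposition~\ref{basic}, since $e_N\ge\sqrt L$ for $N>k$. Proposition~\ref{lower}(a) gives the lower bound for $N\le N_0=\lfloor\sqrt k/L^{14}\rfloor$. Monotonicity extends it to larger $N$, because $e_{N_0}=\sqrt L-o(1)$.
\end{proof}

\section{Performance Comparison and Discussions}\label{disc}
Let $N=\lceil k^\alpha\rceil$ with fixed $\alpha>0$. Each minimum has the form $\frac32n+\rho\,\frac\sigma2\sqrt{\ln k}+o(\sqrt k)$, with $\rho$ as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
&$\alpha\le\frac12$&$\frac12\le\alpha\le1$&$\alpha\ge1$\\\hline
Hard deadline, no feedback&$1$&$1$&$1$\\
ACK feedback, any code&$\sqrt{2\alpha}$&$1$&$1$\\
Full feedback, dropping&$\sqrt{2\alpha}$&$1$&$1$\\
Full feedback, any code&$\sqrt\alpha$&$\sqrt\alpha$&$1$\\\hline
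\end{tabular}
\end{center}
The first row cannot be improved by another deadline or code. The AoI of such a scheme does not depend on $N$, so Theorem~\ref{ack} with large $N$ applies to it.

The table shows two thresholds. ACKs lose their second-order value at about $\sqrt k$ devices, and all feedback loses it at about $k$ devices. Beyond the second threshold, a hard deadline is within $o(\sqrt k)$ of every scheme. For $\alpha<1$, the optimum requires both richer feedback than ACKs and deliveries after the next update has started. In particular, no choice of the quorum and deadline in the rule of \cite{li} attains it.

These conclusions are asymptotic. The logarithmic exponents are not optimized, and we make no claim about short updates or decoding complexity. For bounded $N\ge2$, Theorem~\ref{full} does not identify the coefficient of $\sqrt k$, whereas Theorem~\ref{ack} does.

\section{Conclusions}\label{con}
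We characterized how the minimum average AoI of long multicast updates grows with the audience, for independent and identical symmetric channels of positive dispersion. Among ACK-based schemes, the better of a hard deadline and waiting for all devices is second-order optimal. Full feedback with coding across updates effectively replaces $N$ by $\sqrt N$, and no causal code does better, up to logarithmic factors in $N$. Asymmetric or unequal channels and intermediate feedback rates remain open.

\section*{Appendix}
\subsection*{A. Proof of Proposition \ref{basic}}
Each pair $(s,w)$ has a codeword that starts in slot $s+1$. A device outputs a pair when its score first reaches $k+L^2$. By \eqref{one}, an untransmitted codeword has such a score at a given time with probability at most $e^{-k-L^2}$.

Let $\tau_i$ be the time that a codeword transmitted from time $0$ needs to reach the threshold. Wald's identity gives $\E[\tau_i]=n+O(L^2)$. Outside a negligible event, \eqref{typ} gives first $\tau_i=n+O(\theta)$ and then
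\begin{equation}\label{tau}
\tau_i=n+\xi_i(0,n)+O(k^{1/3}).
\end{equation}
Negligible events do not affect the means below, since $\tau_i$ has an exponential tail beyond $2n$.

The area under the AoI curve is the measure of $\{(r,t):u_i(t)<r\le t\}$. We compute it by integrating, over $r$, the time until the device holds a stamp of at least $r$.

(a) In each period, a device considers only the current stamp and makes at most one output. The periods are i.i.d. By \eqref{kmt} and \eqref{tau}, each fails with probability $\epsilon=O((kL)^{-1/2})$. Therefore
\[
\bar\Delta\le\frac{T_{\rm D}}2+\frac{\epsilon T_{\rm D}+\E[\tau_i]}{1-\epsilon}=\frac32n+\frac\sigma2\sqrt L+o(\sigma).
\]

(b) The scheme runs in independent frames of $n^2$ slots. Devices search over all stamps of the frame and acknowledge each output, subject to the ACK limit. The server starts a new update after $N$ ACKs.

Consider the ideal run in which only transmitted codewords trigger outputs. There the ACK limit never binds, since each update lasts at least $k/\ln q$ slots. The untransmitted codewords are independent of this run, so the actual run coincides with it outside a negligible event. We call a frame failed if the runs differ or \eqref{typ} is violated. After $j$ consecutive failures the AoI is $O((j+1)n^2)$. Hence failed frames and their successors contribute $o(1)$ to $\bar\Delta$.

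In any other frame, let $x_j$ be the gap before the $j$-th stamp and $\tau^{(j)}$ its delay at a given device. The area is at most
\begin{equation}\label{area}
\sum_j\big(\tfrac12x_j^2+x_j\tau^{(j)}\big)+O(n^2).
\end{equation}
The gaps, the delays, and the number of terms are all $n+O(\theta)$. Continuing the ideal run past the frame if necessary, \eqref{area} therefore equals
\[
\tfrac32n^3+n\sum_{j\le n}\big(\tfrac12(x_j-n)+\tau^{(j)}-n\big)+O(n\theta^2).
\]
Each gap is distributed as $\max_i\tau_i$, whose mean is $n+\sigma e_N+o(\sigma)$. Taking expectations and dividing by $n^2$ proves the claim.

\subsection*{B. Proof of Proposition \ref{code}}
We analyze one frame of $n$ periods. As in Appendix A, negligible events contribute $o(1)$.

\emph{Step 1: Wrong outputs.}
The server uses neither the devices' decisions nor the untransmitted codewords. Given everything sent and observed, those codewords are thus still independent and uniform. In phase 2, the true score exceeds $G\ln2+L^2$ by \eqref{typ}, and by \eqref{one} it is negligible that another score does. So all devices learn $S$.

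For $w_S\ne B_S$, bound the minimum in \eqref{metric} by its first argument. For $w_S=B_S$, bound it by its second. Applying \eqref{one} to the untransmitted codewords and to the sum over the uncoded symbols gives, conditionally on everything sent and observed,
\[
\E\sum_{w\ne B}e^{M_i(w)}\le q^\kappa+q^{|S|}q^{\kappa-|S|}=2q^\kappa .
\]
A wrong candidate therefore reaches $\Gamma$ at a given time with probability at most $2e^{-L^2}$. Likewise, the exponential of the left side of \eqref{rescue}, summed over all $w\ne A$ and all $u$, has mean at most $2q^{\kappa+|S|}$. A wrong word passes that test with probability at most $2e^{-L^2}$. These bounds concern metrics computed with the true previous update. The devices use exactly these metrics until a first failure occurs.

\emph{Step 2: The selection.}
Suppose that at the start of a period
\begin{equation}\label{energy}
\sum_iD_i^2\le\sigma^2\sqrt N/L^4 .
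\end{equation}
Given the past, the $\zeta_{i,g}$ are independent, with mean zero and variance $\ell V$. The random term in \eqref{select} is a sum of independent centered variables whose squared ranges add up to $O(\ell\sum_iD_i^2/m^2)=O(L^{-2})$. By Hoeffding's inequality, clipping is negligible.

Let $\chi_g$ indicate that group $g$ is selected. Without clipping,
\[
\E[\chi_g\zeta_{i,g}]=\frac{D_i\ell V}{mV}=\frac{D_i}G .
\]
The variables $\chi_g\zeta_{i,g}$ are independent over $g$, and are at most $L\sqrt\ell$ in absolute value outside a negligible event. Truncation and Hoeffding's inequality give $|\sum_g\chi_g\zeta_{i,g}-D_i|\le L^2\sqrt m+1$ outside a negligible event. By \eqref{typ}, the true score in phase 3 is $|S|(\ln q-C)+\lambda+O(L\sqrt m)$. Hence, for every device,
\begin{equation}\label{gain}
D_i\le f_S(B_S)+f_3(A,B_S)-|S|\ln q\le D_i+2\lambda .
\end{equation}
Since $M_i^-(A)\ge\Gamma-D_i$, the left inequality shows that $(A,B_S)$ satisfies \eqref{rescue}. Every device thus knows $A$ after $O(m)$ slots of the period. Measuring time from the start of the period, the right inequality shows that throughout phase 4
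\begin{equation}\label{loss}
M_i(B)\ge Z_i(0,t)-D_i-\omega .
\end{equation}

\emph{Step 3: The deficits.}
Define $\bar D_i$, initially zero, by the recursion $\bar D_i\mapsto(\bar D_i+\Gamma+\omega-Z_i(0,T_{\rm P}))^+$. These processes are independent over devices. By \eqref{loss}, $D_i\le\bar D_i$ as long as \eqref{gain} has held.

With $\eta=z/(C\sigma)$, an increment of the recursion has a moment generating function $\varphi$ at $\eta$ that satisfies
\[
\ln\varphi\le-z^2+T_{\rm P}\big(V\eta^2/2+O(\eta^3)\big)=-z^2/2+o(1).
\]
Thus $\varphi=O(N^{-1/2}L^{-10})$. Since $\bar D_i$ is a maximum of sums of the most recent increments,
\[
\Prob(\bar D_i>y)\le\sum_{j\ge1}\varphi^je^{-\eta y}\le2\varphi e^{-\eta y},\qquad y\ge0 .
\]
It is therefore negligible that some $\bar D_i$ exceeds $\theta$. By the binomial Chernoff bound, it is also negligible that more than $\sqrt N/L^8$ of them are positive. Otherwise $\sum_i\bar D_i^2\le\sigma^2\sqrt N/L^4$. By induction over the periods, \eqref{energy} and \eqref{gain} hold throughout the frame outside a negligible event.

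\emph{Step 4: The AoI.}
Let $\bar\tau$ be the first $t$ with $Z_i(0,t)\ge\Gamma+\omega+\bar D_i$. Since $\bar\tau\ge k/\ln q$, it comes after phase 3. We have $\E[\bar D_i]\le2\varphi/\eta=o(\sigma)$, so Wald's identity gives $\E[\bar\tau]=n+o(\sigma)$.

If $\bar\tau\le T_{\rm P}$, the delay is at most $\bar\tau$ by \eqref{loss}. Otherwise the next value of $\bar D_i$ is positive, which has probability at most $2\varphi$, and the delay is at most $\bar\tau+O(m)$. Since $\varphi m=o(\sigma)$, the mean delay is at most $n+o(\sigma)$. The last update of the frame affects the area only by $O(n^2)$. Now \eqref{area} with $x_j=T_{\rm P}$ gives $\bar\Delta\le T_{\rm P}/2+n+o(\sigma)$.

\subsection*{C. Proof of Proposition \ref{open}}
Fix the roles and the times $s,s',d,d'$. Condition on the encoder's random variable and on all updates except $A=W_s$ and $B=W_{s'}$. Condition also on the noise of $j$ up to time $s$ and of $i$ up to time $s'$. Define the sets of slots
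\[
I_1=(s,s'],\qquad I_2=(s',\max\{d,s'\}],\qquad I_3=(\max\{d,s'\},d''] .
\]
The inputs on $I_1$ depend only on $A$. The output of $j$ at time $d$ is a function of its observations on $I_1\cup I_2$. The output of $i$ at time $d'$ is a function of $A$ and its observations on $I_2\cup I_3$.

Let $\hat P(y|x)=(1-1/n)P(y|x)+Q(y)/n$. For a sequence $y$ on $I_2$, put
\[
R_A(y)=e^{-k}\sum_w\prod_{t\in I_2}\hat P(y_t|X_t(A,w)),\qquad g_A(y)=\ln\frac{R_A(y)}{\prod_tQ(y_t)} .
\]
Write $g_i$ and $g_j$ for the values of $g_A$ at the observations of the two devices. We bound three probabilities.

First, $|I_2|\le10n$, so products of $P$ over $I_2$ are at most $e^{11}$ times those of $\hat P$. Given $A$, the observations of $j$ on $I_1\cup I_2$ thus have density at most $e^{11}\exp(Z_j(s,s')+g_j)$ with respect to the product of $Q$. The decoding regions of the $e^k$ values of $A$ are disjoint, so
\[
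\Prob\big(j\text{ outputs }(s,A),\ Z_j(s,s')+g_j\le k-b\big)\le e^{11-b}.
\]

Second, given $(A,B)$, the observations of $i$ on $I_2\cup I_3$ have density $\exp(Z_i(s',d'')-g_i)$ with respect to $R_A\times Q^{I_3}$. This reference law does not depend on $B$, so
\[
\Prob\big(i\text{ outputs }(s',B),\ Z_i(s',d'')-g_i\le k-b\big)\le e^{-b}.
\]

Third, given $(A,B)$, the variables $g_i$ and $g_j$ are i.i.d. Since $1/n\le\hat P/Q\le q$, changing one observation changes $g_j-g_i$ by at most $\ln(nq)$. The bounded difference inequality gives
\[
\Prob\big(g_j-g_i>\ln(nq)\sqrt{b|I_2|}\big)\le e^{-b}.
\]

Outside these three events, the two deliveries imply
\[
Z_j(s,s')+Z_i(s',d'')\ge2k-2b-\ln(nq)\sqrt{b(d-s')^+},
\]
and hence \eqref{pair}. A union bound over the $O(n^4)$ choices finishes the proof.

\subsection*{D. Proof of Proposition \ref{transfer}}
Condition on $\F_a$.

(a) Two devices have at most $(n+1)^{20L}=e^{O(L^2)}$ joint ACK patterns in the window. For each pattern, run the scheme with that pattern in place of their feedback. Proposition~\ref{open} applies to this run, with the noise of the other devices as the encoder's random variable. The actual run is one of these runs. Some pair therefore conflicts with probability at most $N^2e^{O(L^2)-b/2}$, which is negligible.

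(b) Define a law $\tilde\Prob$ by drawing $(W,\mathbf X)$ from its true law and sending $\mathbf X$ through fresh independent channels. The inputs up to slot $t$ are independent of $W_t,W_{t+1},\dots$ given the earlier updates. Hence $\mathbf X$ can be generated sequentially from the past updates and an independent random variable, and Proposition~\ref{open} applies under $\tilde\Prob$.

By Markov's inequality, outside a set of $(W,\mathbf X)$ of probability at most $N^2e^{-b/4}$, every pair conflicts with conditional $\tilde\Prob$-probability at most $e^{-b/4}$. The excluded set has the same probability under $\Prob$. Under $\tilde\Prob$, disjoint pairs are conditionally independent. So the conditional probability of $J=\lceil10\beta/b\rceil$ disjoint conflicting pairs is at most $(N^2e^{-b/4})^J\le e^{-2\beta}$.

Under the true law, $\Prob(\mathbf X=x,\mathbf Y=y\,|\,W)$ is either zero or $\prod_{i,t}P(y_{i,t}|x_t)$. Therefore
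\[
\Prob(\mathbf Y=y\,|\,W,\mathbf X)\le\tilde\Prob(\mathbf Y=y\,|\,W,\mathbf X)/\mu(\mathbf X).
\]
When $\mu(\mathbf X)\ge e^{-\beta}$, the true conditional probability of $J$ disjoint conflicting pairs is thus at most $e^{-\beta}$. If there are fewer than $J$, the devices in a maximal family of disjoint conflicting pairs form the required set.

\subsection*{E. Proof of Proposition \ref{lower}}
We may assume $\bar\Delta\le\frac32n+\theta$. Put $\delta_0=\theta L^3$ and
\[
(\delta_1,b)=(N\delta_0,\ L^3)\ \text{ in case (a)},\qquad(\delta_1,b)=\big(\theta\sqrt N,\ \sigma/(L^8\sqrt N)\big)\ \text{ in case (b)}.
\]
In both cases,
\begin{equation}\label{par}
b\ge L^3,\qquad\delta_0\le\delta_1=o(n),\qquad\varepsilon(O(\delta_1))=O(\sigma/L),\qquad\varepsilon(10n)=o(n).
\end{equation}

\emph{Step 1: A single device.}
Let $T=n^3$. Choose $F=[t_0,t_0+T]$, with $t_0$ a positive multiple of $T$, on which the expected average AoI is at most $\bar\Delta+1$. We write $\langle\cdot\rangle$ for the expectation with $i$ and $t\in F$ also chosen uniformly. Fractions refer to this measure.

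Let $\mathcal E$ be the event that the following holds for all devices and all integers $t\le t'$ within distance $5n$ of $F$. Inequality \eqref{typ} is satisfied, and if $J\in\{1,2,3\}$ distinct stamps of at least $t$ are delivered to device $i$ by time $t'$, then
\begin{equation}\label{single}
t'-t\ge Jn+\xi_i(t,t')-L^3,\qquad\text{and hence}\qquad t'-t\ge Jn-\theta .
\end{equation}
The complement of $\mathcal E$ is negligible. To see this, fix the stamps and the output times, and replace the observations of $i$ on $(t,t']$ by independent samples from $Q$. The $J$ outputs are then all correct with probability at most $e^{-Jk}$. The true law has density $e^{Z_i(t,t')}$ with respect to this one. Correct outputs with $Z_i(t,t')\le Jk-L^2$ thus have probability at most $e^{-L^2}$.

\emph{Step 2: Segments.}
The deliveries that raise $u_i$ cut time into \emph{segments}. If the AoI rises from $n+v$ to $2n+p$ on a segment, then its length is $n+p-v$ and its mean AoI is $\frac32n+\frac12(p+v)$. On this segment, put $h_i(t)=\min\{\frac12(p+v),n\}$.

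At most two segments are cut by the ends of $F$. On a piece of length $x$ of such a segment, the integral of $\Delta_i-\frac32n-h_i$ is at least $x^2/2-5nx/2\ge-4n^2$. Hence
\begin{equation}\label{hbar}
\langle h\rangle\le\bar\Delta-\tfrac32n+2 .
\end{equation}

If $t\in F$ and $h_i(t)<n$, then the stamp and the ends of the segment are within $5n$ of $t$. On $\mathcal E$, \eqref{single} then gives $p,v\ge-\theta$. In particular, $h\ge-\theta$ on $\mathcal E$.

For $\delta\in\{\delta_0,\delta_1\}$, call a segment \emph{$\delta$-good} if $h_i\le\delta$ on it. On $\mathcal E$, such a segment has $p,v\in[-\theta,3\delta]$ and a length within $4\delta$ of $n$. By \eqref{hbar} and Markov's inequality, the other segments occupy a fraction $O(\theta/\delta)$.

Consider a maximal run of those other segments that lies between two good ones. If the preceding good segment has stamp $s$, the run starts by time $s+2n+3\delta$. By \eqref{single} with $J=3$, it ends no earlier than $s+3n-\theta$. So it has length at least $n/2$.

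Call device $i$ \emph{$\delta$-regular at $t$} if $[t-3n,t+3n]$ lies in $F$ and meets only $\delta$-good segments of $i$. Extending each run by $3n$ on both sides multiplies its length by at most $13$, and the ends of $F$ add $O(n)$. Therefore
\begin{equation}\label{reg}
\big\langle\mathbf 1\{i\text{ is not }\delta\text{-regular at }t\}\big\rangle=O(\theta/\delta).
\end{equation}

\emph{Step 3: The input has little entropy in case (b).}
Let $J_i$ count the deliveries in $F$ that raise $u_i$ and have stamps of at least $t_0$. They cut $F$ into $J_i+1$ pieces. If the first piece has length $x$, its area is at least $x^2/2\ge2nx-2n^2$. On $\mathcal E$, any other piece of length $x$ has area at least $(n-\theta)x+x^2/2\ge(2n-\theta)x-n^2/2$. Summing and using $\bar\Delta\le\frac32n+\theta$ gives
\begin{equation}\label{count}
\frac1N\sum_i\E[J_i]\ge\frac Tn\big(1-O(\theta/n)\big).
\end{equation}

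In the rest of this step, all information quantities are conditioned on $\F_{t_0}$, and sequences run over the slots of $F$. The binary entropy function satisfies $H_2(x)\le x\ln n+2/n$. So the set of the $J_i$ delivery times has entropy at most $\E[J_i]\ln n+2T/n$. Together with $Y_i$, this set determines $J_i$ of the updates $W_{t_0},\dots,W_{t_0+T-1}$. Thus $I(W;Y_i)\ge(k-\ln n)\E[J_i]-2T/n$. On the other hand,
\[
I(W;Y_i)+\sum_tI(X_t;Y_{i,t}|W,Y_{i,<t})=H(Y_i)-\sum_tH(Y_{i,t}|X_t)\le TC .
\]
By \eqref{count}, the sum on the left is $O(T\theta/n)$ on average over $i$.

Let $\pi$ be any input law, with mutual information $I(\pi)$. The rows of $P$ are distinct, so all but at most one of them are at a fixed positive total variation distance from the output law. Pinsker's inequality gives $1-\max_x\pi(x)=O(I(\pi))$. Fano's inequality then gives $H(\pi)\le O(L)I(\pi)+2/n$. Since the past inputs and the noise $\nu_i$ determine $Y_{i,<t}$, we obtain
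\[
\frac1N\sum_iH(X|W,\nu_i)\le\frac1N\sum_i\sum_tH(X_t|W,Y_{i,<t})=O(TL\theta/n).
\]
For $i\ne j$, the sequences $\nu_i$ and $\nu_j$ are independent given $W$. Hence $I(X;\nu_i|W)+I(X;\nu_j|W)\le H(X|W)$, that is,
\[
H(X|W)\le H(X|W,\nu_i)+H(X|W,\nu_j).
\]
Averaging over pairs gives $H(X|W)=O(TL\theta/n)$.

Consider the windows in $F$ with $a\in t_0+n\mathbb Z$. Each slot lies in at most ten of them, and $\F_a$ determines the inputs up to time $a$. By the chain rule, $\E[-\ln\mu(\mathbf X)]$ is $O(L\theta)$ on average over these windows. With $\beta=\theta L^4$, the event $\mu(\mathbf X)<e^{-\beta}$ therefore has average probability $O(L^{-3})$.

\emph{Step 4: The AoI on a typical segment.}
Assign to $t$ the window with $a\in t_0+n\mathbb Z$ and $a\le t-5n<a+n$. It lies in $F$ except for a fraction $O(n/T)$. Call device $j$ \emph{usable} for $(i,t)$ if it is $\delta_1$-regular at $t$ and does not conflict with $i$ in this window. Call $(i,t)$ \emph{typical} if $\mathcal E$ holds, $i$ is $\delta_0$-regular at $t$, and fewer than $r$ devices are unusable. All but a fraction $O(L^{-3})$ of the pairs $(i,t)$ are typical, for the following reasons.
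\begin{itemize}
\item By \eqref{reg}, $\delta_0$-regularity fails for a fraction $O(L^{-3})$.
\item In case (a), the expected number of devices that are not $\delta_1$-regular is $O(L^{-3})$. With ACK feedback, conflicts are negligible by Proposition~\ref{transfer}(a). With dropping, counted deliveries have $d\le s'$, so two applications of \eqref{single} with $J=1$ give \eqref{pair}. For $N=1$ there are no pairs.
\item In case (b), except for a fraction $O(L^{-3})$, at most $L^3\sqrt N$ devices are not $\delta_1$-regular. By Step 3 and Proposition~\ref{transfer}(b), except for a further fraction $O(L^{-3})$, a set of at most $20L^{14}\sqrt N$ devices meets all conflicting pairs. A uniform $i$ lies in this set with probability $O(L^{-6})$. The two sets together have fewer than $r$ members.
\end{itemize}

Fix a typical $(i,t)$. Let $[d_1,d_2)$ be the segment of $i$ that contains $t$, and let $s_1$ be its stamp. Let $s_2$ be the stamp delivered at $d_2$, and let $d_0$ be the start of the preceding segment. By regularity, a $\delta_0$-good segment ends at $d_0$, and
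\begin{equation}\label{times}
s_1=d_0+O(\delta_0),\qquad s_2,\,d_1=d_0+n+O(\delta_0),\qquad d_2=d_0+2n+O(\delta_0).
\end{equation}

Let $j\ne i$ be usable, and let $s$ be the stamp that it holds at time $s_1+3n/2$. Then $|s-s_1|\le n/2+3\delta_1$, and $s$ was delivered to $j$ by time $s+n+3\delta_1$. Suppose that $s\ne s_1$. Applying \eqref{pair} to these two stamps and using \eqref{typ} and \eqref{par} would give $\frac32n+o(n)\ge2n-o(n)$, which is false. Hence $s=s_1$.

Now apply \eqref{pair} to the delivery of $s_1$ to $j$ and the delivery of $s_2$ to $i$. The argument of $\varepsilon$ is at most $O(\delta_1)$, so the segment $[d_1,d_2)$ satisfies
\[
p\ge\xi_j(s_1,s_2)+\xi_i(s_2,d_2)-O(\sigma/L).
\]
For $j=i$ the same bound follows from \eqref{single}, which also gives $v\ge\xi_i(s_1,d_1)-L^3$.

Let $\xi_{(r)}(a)$ be the $r$-th largest of the lags $\xi_j(a,a+n)$, and define
\[
\Psi_i(a)=\tfrac12\big(\xi_{(r)}(a)+\xi_i(a,a+2n)\big).
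\]
One of the $r$ devices with the largest lags on $(d_0,d_0+n]$ is usable. By \eqref{typ}, moving the endpoints as in \eqref{times} costs $O(L\sqrt{\delta_0})=O(\sigma/L)$. Therefore
\begin{equation}\label{local}
h_i(t)\ge\Psi_i(d_0)-O(\sigma/L).
\end{equation}

\emph{Step 5: Averaging.}
The variable $\Psi_i(a)$ is independent of $\F_a$ and has mean $\psi=\frac\sigma2\E[\gamma_{(r)}]+O(L^2)$. Let $\mathcal A_i$ be the set of times in $(t_0,t_0+T]$ at which a $\delta_0$-good segment of $i$ ends. The event $\{a\in\mathcal A_i\}$ belongs to $\F_a$, so
\begin{equation}\label{zero}
\E\sum_{a\in\mathcal A_i}n\,(\Psi_i(a)-\psi)=0 .
\end{equation}

Let $w_i(a)$ be the measure of the times $t$ for which $(i,t)$ is typical and $d_0=a$. On $\mathcal E$, we have $w_i(a)\le n+4\delta_0$ and $|\mathcal A_i|\le T/(n-4\delta_0)+1$. Hence
\[
\sum_{a\in\mathcal A_i}|n-w_i(a)|\le(n+8\delta_0)|\mathcal A_i|-\sum_aw_i(a)\le T-\sum_aw_i(a)+O(T\delta_0/n).
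\]
By Step 4, the right side has mean $O(T/L^3)$ after averaging over $i$. Also $|\Psi_i(a)-\psi|\le\theta$ on $\mathcal E$. Comparing with \eqref{zero} gives
\[
\big\langle\mathbf 1\{\text{typical}\}\,(\Psi_i(d_0)-\psi)\big\rangle=O(\theta/L^3)=O(\sigma/L).
\]
Finally, use \eqref{local} for typical pairs and $h\ge-\theta$ for the other pairs on $\mathcal E$. All quantities are polynomially bounded, so the complement of $\mathcal E$ contributes $o(1)$. We obtain $\langle h\rangle\ge\psi-O(\sigma/L)$, and \eqref{hbar} completes the proof.

\end{document}
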